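# Degree constrained submodular flows without degree violation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a digraph can be made $k$-edge-connected by reversing an edge set of maximum degree at most $\Delta$. A theorem of Király and Lau finds such a set with maximum degree at most $\Delta+1$. If the bound $\Delta$ has to be respected, their theorem yields connectivity $k-\lceil k/\Delta\rceil$. We prove, for all fixed $k$ and $\Delta$, that it is NP-hard to exceed connectivity $k-\max\{1,\lfloor k/\Delta\rfloor\}$, even if a small constant fraction of the nodes may ignore the degree bound. The two values coincide if $\Delta$ divides $k$ or $k<\Delta$, and differ by one otherwise. Compared with the LP relaxation, the worst-case loss is exactly $\lceil k/\Delta\rceil$ for all $k$ and $\Delta$. The same results hold for directed cut covers.

## 1 Introduction and main result

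Let $D=(V,E)$ be a digraph. We write $\delta^{in}(X)$ and $\delta^{out}(X)$ for the sets of edges that enter and leave $X\subseteq V$, and $\delta(X)$ for their union. For $x:E\to\mathbb R$ and $F\subseteq E$, let $x(F)=\sum_{e\in F}x(e)$. The *degree* of $x$ at a node $v$ is $x(\delta(v))$. Edge sets are identified with their incidence vectors. A set $\emptyset\ne X\subsetneq V$ is *closed* if no edge leaves it.

Consider the inequality

$$|\delta^{out}(X)|-x(\delta^{out}(X))+x(\delta^{in}(X))\ge k.\qquad(1)$$

A vector $x:E\to\{0,1\}$ is a *$k$-reversal* if (1) holds for every $\emptyset\neq X\subsetneq V$, that is, if reversing its edges makes $D$ $k$-edge-connected. It is a *$k$-cover* if (1) holds for every closed $X$, that is, if it has at least $k$ edges in every directed cut. Every $k$-reversal is a $k$-cover. We add the word *fractional* if values in $[0,1]$ are allowed.

Both systems are submodular flow systems in the sense of Edmonds and Giles [4]; see Frank [6]. Király and Lau [9] (see also Király, Lau and Singh [10]) proved the following. If a submodular flow system has a solution in $[0,1]^E$ that obeys given integer upper bounds on the degrees, then one can find in polynomial time a $0$–$1$ solution that exceeds each bound by at most one and costs no more than the LP optimum.

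We ask what can be achieved if the degree bounds must be kept and the connectivity may be lowered instead. Lowering the connectivity is known to be very effective for undirected $k$-edge-connected subgraphs. Hershkowitz, Klein and Zenklusen [8] attain the optimal cost with a loss of 10 in connectivity. Kumar and Swamy [11] lose at most 3, and also handle degree bounds up to an additive constant.

In our setting, scaling gives a first answer. Let $x$ be a fractional $k$-reversal of maximum degree at most $\Delta$. The left side of (1) is affine in $x$ and nonnegative at $0$. Hence $(1-1/\Delta)x$ is a fractional $k'$-reversal of maximum degree at most $\Delta-1$, where

$$k'=\lfloor(1-1/\Delta)k\rfloor=k-\lceil k/\Delta\rceil.\qquad(2)$$

The theorem of Király and Lau now finds a $k'$-reversal of maximum degree at most $\Delta$. The same argument applies to covers.

This method gives up a full unit of degree at every node, so one might expect to do much better for large $k$. The only earlier lower bound we know of is the NP-completeness of exact feasibility [9, 10], proved in [9] for $k=\Delta=1$ with a prescribed set of reversible edges. It leaves open whether a loss of one always suffices. Our main result shows that scaling can be improved by at most one unit, and often not at all. A digraph is called *simple* if it has no loops, parallel edges or opposite edges.

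**Theorem 1.1.** *Let $k,\Delta$ be positive integers and let $q=\max\{1,\lfloor k/\Delta\rfloor\}$. There is a constant $\gamma=\gamma(k,\Delta)>0$ such that it is NP-hard to distinguish the following two cases for a simple digraph $D=(V,E)$ whose degrees are bounded in terms of $k$ and $\Delta$:*

*(i) $D$ has a $k$-reversal of maximum degree at most $\Delta$;*

*(ii) every $(k-q+1)$-cover of $D$ has degree greater than $\Delta$ at $\gamma|V|$ or more nodes.*

Case (i) is about reversals and case (ii) is about covers, so the theorem applies to both problems. It matches (2) if $\Delta$ divides $k$ or $k<\Delta$. For the other pairs we do not know whether a polynomial algorithm can gain the one remaining unit. We show in Section 2 that rounding the LP relaxation cannot.

*Proof.* The main tool is a gadget that we call a wire. It contributes $\Delta$ to a family of cuts, and uses the whole degree allowance of many nodes to do so. Taking one unit of degree from any nonempty subset of these nodes lowers the contribution to $\Delta-1$. A wire therefore acts as a Boolean variable with many occurrences, and $q$ wires fit into a cut of value $k$.

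**Schemes.** We first introduce a more flexible way to describe instances. A *scheme* is a loopless digraph whose nodes are *bounded* or *free* and whose edges are *thick* or *thin*, such that every edge has a free endnode. A *weighting* is a nonnegative function $x$ on the edges that is at most 1 on thin edges.

- The weighting is an *$m$-cover* if $x(\delta^{in}(X))\ge m$ for every closed set $X$.
- It is *$k$-strong* if $x\le k+\Delta$, and $x(\delta^{in}(X))\ge k$ for every nonempty proper node set $X$ that no thick edge leaves.

A scheme $S$ is turned into a digraph $D(S)$ in two steps. First, replace every thick edge by $2k+\Delta$ parallel copies. Second, replace every free node, now incident to $a$ edges, by a *cluster* of $\max\{a,2k+1\}$ cyclically ordered nodes, each with edges to the next $k$ nodes. The $a$ incident edges are attached to distinct nodes of the cluster.

The digraph $D(S)$ is simple. A cluster remains strongly connected after deleting fewer than $k$ nodes, so it is $k$-edge-connected.

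**Claim 1.2.** *(a) If $S$ has a $k$-strong weighting $x$ of degree at most $\Delta$ at all bounded nodes, then $D(S)$ has a fractional $k$-reversal of maximum degree at most $\Delta$, which is integral if $x$ is.*

*(b) If $D(S)$ has an $m$-cover, then $S$ has an integral $m$-cover with the same degrees at the bounded nodes.*

*Proof.* (a) Distribute $x(e)$ among the copies of $e$ with values in $[0,1]$, integrally if $x(e)$ is an integer. Put 0 on the edges inside clusters. Cluster nodes then have degree at most 1.

Every edge contributes a nonnegative amount to the left side of (1). If a set splits a cluster, then the edges of that cluster contribute at least $k$. Otherwise the set corresponds to a set $X$ in $S$. If a thick edge $e$ leaves $X$, then its copies contribute $2k+\Delta-x(e)\ge k$. If no thick edge leaves $X$, then the entering edges contribute at least $k$.

(b) Let $x(e)$ be the number of copies of $e$ in the cover. Every closed set of $S$ corresponds to a closed set of $D(S)$. □

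**Wires.** Let $t$ and $s$ be free nodes. A *wire* of length $L$ from $t$ to $s$ has new bounded nodes $v_1,\dots,v_L$ and new free nodes $w_1,\dots,w_L$. Put $w_0=s$ and $v_{L+1}=t$. The wire has the following edges, all thick:

- the *main edges* $e_j=v_jw_{j-1}$ $(j=1,\dots,L+1)$;
- the edges $v_jw_j$, $w_jv_1$ and $tv_j$ $(j=1,\dots,L)$.

Along these edges, every node of the wire is reachable from $t$ and can reach $s$. A *prefix* of the wire is a set $P_j=\{v_i,w_i:1\le i<j\}$, where $1\le j\le L$. No edge of the wire leaves $P_j\cup\{s\}$. Every edge of the wire that enters this set is either $e_j$ or has its head among $v_1,\dots,v_{j-1}$.

The rest of the scheme may have further edges at the nodes of a wire. A weighting $x$ *touches* the wire if $x(\delta^{in}(v_j))>0$ for some $j\le L$.

**Claim 1.3.** *(a) If $s\in X$, $t\notin X$ and no thick edge leaves $X$, then a main edge enters $X$.*

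*(b) Let $x$ be an integral weighting that touches the wire, and let $\beta$ be an integer with $x(e_j)+x(\delta^{in}(v_j))\le\beta$ for all $j\le L$. Then there is a prefix $P_j$ such that $x(e_j)\le\beta-1$ and $x(\delta^{in}(v_i))=0$ for all $i<j$.*

*Proof.* (a) Take the smallest $j\le L+1$ with $v_j\notin X$. If $j=1$, then $w_{j-1}=s\in X$. If $j>1$, then $w_{j-1}\in X$ because of the edge $v_{j-1}w_{j-1}$. In both cases $e_j$ enters $X$.

(b) Since the wire is touched, some $j\le L$ satisfies $x(e_j)\le\beta-1$. Take the smallest one. For $i<j$ we have $x(e_i)=\beta$, and hence $x(\delta^{in}(v_i))=0$. □

**The source of hardness.** We use the PCP theorem [1] and parallel repetition [12] in the following bounded-degree form (see [5]). For every $\varepsilon>0$ there are a finite set $\Sigma$ and an integer $d_0$ for which the following problem is NP-hard. We are given a graph $(Y,A)$ with all degrees between 1 and $d_0$, and a nonempty relation $R_{yy'}\subseteq\Sigma^2$ for each edge $yy'$. We must distinguish the case where some labeling $Y\to\Sigma$ satisfies all relations from the case where every labeling satisfies at most $\varepsilon|A|$ of them.

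The next claim is a standard kind of consequence. Its proof uses the long code [3] with a combinatorial decoding in the spirit of [2], and its statement is closely related to the hardness of rainbow coloring proved by Guruswami and Lee [7]. A *hitting set* of a hypergraph is a set that meets every hyperedge.

**Claim 1.4.** *For every integer $N\ge2$ there are an integer $B$ and a number $\eta>0$ for which the following is NP-hard. We are given a hypergraph with nonempty hyperedges, whose degrees and hyperedge sizes are at most $B$, and a partition of its ground set into $n$ blocks of size $N$. We must distinguish between:*

*(YES) some hitting set has exactly one element in each block;*

*(NO) every hitting set contains at least $\eta n$ whole blocks.*

*Proof.* Take a labeling instance with $\varepsilon=1/(2N^2)$. For every $y\in Y$ and every $f:\Sigma\to\{1,\dots,N\}$, create the block $\{(y,f,a):1\le a\le N\}$. Thus $n=|Y|N^{|\Sigma|}$. Let $U_y$ be the union of the blocks of $y$. For $\sigma\in\Sigma$, let $U(y,\sigma)$ consist of the elements $(y,f,f(\sigma))$ for all $f$.

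For each edge $yy'\in A$, take as hyperedges all subsets of $U_y\cup U_{y'}$ that meet $U(y,\sigma)\cup U(y',\sigma')$ for every $(\sigma,\sigma')\in R_{yy'}$. These sets are nonempty, and degrees and sizes are bounded by a constant. If a labeling $\lambda$ satisfies all relations, then $\bigcup_yU(y,\lambda(y))$ is a hitting set as in (YES).

Suppose that every labeling satisfies at most $\varepsilon|A|$ relations, and let $C$ be a hitting set. Define $\Lambda(y)=\{\sigma:U(y,\sigma)\subseteq C\}$. For any edge $yy'$, the set $(U_y\cup U_{y'})\setminus C$ is not a hyperedge. Hence $R_{yy'}$ contains a pair from $\Lambda(y)\times\Lambda(y')$.

Call $y$ *heavy* if $|\Lambda(y)|\ge N$. Label each $y$ independently by a uniformly random member of $\Lambda(y)$. An edge with no heavy endnode is satisfied with probability at least $1/N^2$. Therefore at least half of the edges have a heavy endnode, and there are at least $|A|/(2d_0)\ge|Y|/(4d_0)$ heavy nodes.

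If $y$ is heavy, then some $f$ maps $\Lambda(y)$ onto $\{1,\dots,N\}$, and the block of $y$ and $f$ lies in $C$. So (NO) holds with $\eta=1/(4d_0N^{|\Sigma|})$. □

**The reduction.** Let $d=\min\{k,\Delta\}$, so that $q=\lfloor k/d\rfloor$, and let $p=k-qd$. Take an instance of Claim 1.4 with $N=q(d+1)$. We build a scheme $S$, starting with two free nodes $r,z$ and a thick edge $rz$.

- For each block, add $d+1$ free nodes called *terminals*, and assign $q$ elements of the block to each of them, using every element once. Add $p$ thin edges from $r$ to each terminal.
- For each block, add a bounded node $\rho$, called its *reserve*. Add the thick edges $r\rho$ and $\rho z$, and a thick edge from $\rho$ to each terminal of the block.
- For each element $u$, add a wire $W_u$ of length $kB$ from $r$ to the terminal of $u$.
- For each hyperedge $h$, add a free node, also denoted by $h$. For every $u\in h$, add thick edges from $h$ to $k$ bounded nodes of $W_u$. Different hyperedges use disjoint sets of nodes.

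**Claim 1.5.** *In case (YES), $S$ has an integral $k$-strong weighting of degree at most $d$ at all bounded nodes.*

*Proof.* Let $C$ be a hitting set with one element in each block. We define $x$ as follows.

- The edge $rz$ gets weight $k$, and every thin edge gets weight 1.
- The main edges of $W_u$ get weight $d-1$ if $u\in C$, and weight $d$ otherwise.
- In each block, the edge from the reserve to the terminal of the element of $C$ gets weight 1.
- For each hyperedge $h$ we choose one $u\in h\cap C$, and the $k$ edges from $h$ to $W_u$ get weight 1.

All other edges get weight 0. The degrees at bounded nodes are at most $d$.

Let $X$ be a nonempty proper set that no thick edge leaves. All nodes except the hyperedge nodes are reachable from $r$ along thick edges. So if $r\in X$, then some hyperedge node lies outside $X$, and its edges enter $X$ with total weight $k$. If $r\notin X$ and $z\in X$, then $rz$ enters $X$.

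It remains to consider $r,z\notin X$. Then $X$ contains no reserve. Every node other than $z$ can reach a terminal along thick edges, so $X$ contains a terminal $s$. The set $X$ is entered by the $p$ thin edges $rs$ and by the edge from the reserve to $s$. By Claim 1.3(a), it is also entered by a main edge of each of the $q$ wires ending at $s$. These edges have total weight $p+qd=k$. □

**Claim 1.6.** *In case (NO), every integral $(k-q+1)$-cover $x$ of $S$ has degree greater than $d$ at $\eta n$ or more bounded nodes.*

*Proof.* The complement of a hyperedge node is closed, and $k-q+1\ge1$. Hence an edge of positive weight leaves each hyperedge node. The elements whose wires are touched therefore form a hitting set, and at least $\eta n$ blocks have all their wires touched. Different blocks share no bounded node. So it suffices to find a bounded node of degree greater than $d$ for each such block.

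Suppose that the reserve $\rho$ of such a block and all bounded nodes of its wires have degree at most $d$. One of the $d+1$ terminals, say $s$, has $x(\rho s)=0$. Apply Claim 1.3(b) with $\beta=d$ to the $q$ wires ending at $s$. Let $X$ consist of $s$ and the resulting prefixes. This set is closed.

All edges entering bounded nodes of $X$ have weight 0, including those from hyperedge nodes. Positive weight can thus enter $X$ only on the $p$ thin edges and on one main edge of each wire. We obtain

$$x(\delta^{in}(X))\le p+q(d-1)=k-q,$$

a contradiction. □

**Raising the bound from $d$ to $\Delta$.** If $k\ge\Delta$, then $d=\Delta$ and we put $S'=S$. If $k<\Delta$, then $d=k$ and $q=1$, and we obtain $S'$ as follows. For each bounded node $v$, add a free node $v'$ with thick edges $vv'$ and $v'v$. Also add $\Delta-k$ free nodes $\tau$ for $v$, each with a thick edge $v\tau$ and $k-1$ thin edges $v'\tau$.

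In case (YES), extend the weighting of Claim 1.5 by 1 on the edges entering the nodes $\tau$, and by 0 on the other new edges. The degrees at bounded nodes are at most $\Delta$. Let $X$ be a nonempty proper set of $S'$ that no thick edge leaves. It cannot contain all nodes of $S$. If it contains some of them, then the edges of $S$ entering it have weight at least $k$. Otherwise it consists of nodes $\tau$, each entered with weight $k$. So the weighting is $k$-strong.

In case (NO), let $x$ be an integral $k$-cover of $S'$. Each set $\{\tau\}$ is closed, so $x(v\tau)\ge1$. A closed set of $S$ becomes a closed set of $S'$, with the same entering edges, when we add the new nodes belonging to its members. Thus $x$ restricts to a $k$-cover of $S$. By Claim 1.6, at least $\eta n$ bounded nodes have degree greater than $k+(\Delta-k)=\Delta$ in $S'$.

Finally, let $D=D(S')$. For fixed $k$ and $\Delta$, this simple digraph has $O(n)$ nodes and bounded degrees. By Claim 1.2, case (YES) gives (i), and case (NO) gives (ii) for a suitable $\gamma>0$. □

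For $\Delta=1$, Theorem 1.1 strengthens the hardness result of [9]. For every fixed $k$, it is NP-hard to find a matching whose reversal makes a digraph strongly connected, even if all edges may be reversed and reversing some matching is known to make the digraph $k$-edge-connected.

The theorem also determines the asymptotic approximation threshold for maximizing the connectivity under a fixed degree bound $\Delta$. If $\kappa$ is the optimum, for reversals or for covers, then (2) attains $\lfloor(1-1/\Delta)\kappa\rfloor$. Attaining $(1-1/\Delta+\varepsilon)\kappa-K$ is NP-hard for all constants $\varepsilon>0$ and $K$: take for $k$ a multiple of $\Delta$ with $\varepsilon k>K$.

Two consequences concern general degree-constrained submodular flows. First, unless P = NP, the violation in the theorem of Király and Lau cannot be confined to $o(|V|)$ nodes in polynomial time, even on instances that have a feasible integral solution. Second, the additive error cannot be moved from the degree constraints to the submodular constraints. Indeed, the choice $k=(K+1)\Delta$ shows that on such instances it is NP-hard to keep all degree bounds while violating (1) by at most a fixed integer $K$.

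## 2 The exact gap of the LP relaxation

We now show that (2) is best possible for all $k$ and $\Delta$ when only a fractional solution is assumed to exist. No complexity assumption is needed.

**Theorem 2.1.** *For all positive integers $k$ and $\Delta$ there is a simple digraph that has a fractional $k$-reversal of maximum degree at most $\Delta$, but has no $(k-\lceil k/\Delta\rceil+1)$-cover of maximum degree at most $\Delta$.*

*Proof.* We construct a scheme and apply Claim 1.2. Put

$$\ell=\lceil k/\Delta\rceil-1,\qquad p=k-1-\ell\Delta\ge0,\qquad m=k-\ell\ge1.$$

All wires will have length $L$. Let $\theta=\ell k/L$, and choose $L$ so large that

$$(\Delta-\tfrac12)(1+\theta)+k/L\le\Delta.\qquad(3)$$

In particular, $\theta<1$ and $k/L<1$.

Every wire gets its own *probe*, which is a new free node with a thick edge to each of $v_1,\dots,v_L$. A *link* from one free node to another consists of $\ell$ wires, their probes, and $p$ thin edges. The wires and the thin edges go from the first node to the second.

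Take two free nodes $r$ and $s$, and a link from $r$ to $s$. Add two more wires from $r$ to $s$ with their probes, and call these wires *narrow*. For each bounded node $v_j$ of a narrow wire, add $\Delta-1$ free nodes $\tau$. For each of them, add a thick edge $v_j\tau$ and a link from $w_j$ to $\tau$.

We first give a $k$-strong weighting. Its values are:

- $k/L$ on the edges leaving probes;
- 1 on the thin edges, and $\Delta-k/L$ on the main edges of the wires in links;
- $(1+\theta)/2$ on the main edges of the narrow wires;
- $1+\theta$ on the edges $v_j\tau$;
- 0 on all other edges.

All values are at most $k+\Delta$. Bounded nodes in links have degree $\Delta$, and those in narrow wires have degree at most $\Delta$ by (3).

Let $X$ be a nonempty proper set that no thick edge leaves. By Claim 1.3(a), a link that starts outside $X$ and ends in $X$ enters $X$ with weight at least $\ell(\Delta-k/L)+p=k-1-\theta$. There are three cases.

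- If $r\in X$, then $X$ contains every node that is not a probe. Some probe lies outside $X$, and its edges enter $X$ with weight $k$.
- If $r\notin X$ and $s\in X$, then the link from $r$ to $s$ contributes at least $k-1-\theta$. The two narrow wires contribute at least $1+\theta$.
- If $s\notin X$, then $X$ contains no node that can reach $s$ along thick edges. Every other node can reach a node $\tau$ along thick edges, so $X$ contains some $\tau$. The corresponding nodes $v_j$ and $w_j$ lie outside $X$. The link to $\tau$ and the edge $v_j\tau$ together contribute at least $k$.

Hence the weighting is $k$-strong.

Now suppose that $x$ is an integral $m$-cover of the scheme with degree at most $\Delta$ at all bounded nodes. The complement of a probe is closed, so $x$ touches every wire. For any link, apply Claim 1.3(b) with $\beta=\Delta$ to its wires. Let $Z$ consist of the resulting prefixes and the node where the link ends. No edge of the link leaves $Z$, and the edges of the link that enter $Z$ have total weight at most

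$$\ell(\Delta-1)+p=m-1.\qquad(4)$$

For a link ending at a node $\tau$, the set $Z$ is closed, and the only other edge entering it is $v_j\tau$. Thus $x(v_j\tau)\ge1$ for every $\tau$. Each bounded node of a narrow wire therefore spends at least $\Delta-1$ units of degree on these edges. It follows that Claim 1.3(b) applies to both narrow wires with $\beta=1$.

Let $X$ consist of the two prefixes obtained in this way and the set $Z$ of the link from $r$ to $s$. For every $v_i$ in the two prefixes, also put into $X$ its nodes $\tau$ and all nodes of the links ending at them, probes included. A prefix contains $v_i$ if and only if it contains $w_i$. So every link ending at a node $\tau$, together with the edge $v_i\tau$, lies entirely inside or entirely outside $X$.

Consequently no edge leaves $X$. Since $s\in X$ and $r\notin X$, the set $X$ is closed. The edges of the narrow wires and of their probes enter $X$ with weight 0. By (4), we get $x(\delta^{in}(X))\le m-1$, a contradiction. □

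Together with (2), this gives the following.

**Corollary 2.2.** *For all positive integers $k$ and $\Delta$, the largest integer $k'$ such that every digraph with a fractional $k$-reversal of maximum degree at most $\Delta$ has a $k'$-reversal of maximum degree at most $\Delta$ is $k-\lceil k/\Delta\rceil$. The same holds for covers.*
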